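\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}\def\>{\rangle}
\def\E{\mathbb E}\def\PP{\mathbb P}\def\QQ{\mathbb Q}\def\R{\mathbb R}
\def\sT{{\sf T}}\def\eps{\varepsilon}\def\tr{\operatorname{tr}}\def\de{{\rm d}}
\def\cE{\mathcal E}\def\cP{\mathcal P}\def\cO{\mathcal O}\def\cS{\mathcal S}\def\cT{\mathcal T}
\newcommand{\bm}[1]{{\boldsymbol #1}}
\def\bx{\bm x}\def\by{\bm y}\def\bg{\bm g}\def\bu{\bm u}\def\bv{\bm v}\def\bw{\bm w}
\def\bp{\bm p}\def\bq{\bm q}\def\bn{\bm n}\def\bc{\bm c}\def\be{\bm e}\def\bh{\bm h}\def\bff{\bm f}
\def\bA{\bm A}\def\bB{\bm B}\def\bD{\bm D}\def\bF{\bm F}\def\bH{\bm H}\def\bI{\bm I}
\def\bK{\bm K}\def\bL{\bm L}\def\bN{\bm N}\def\bP{\bm P}\def\bQ{\bm Q}\def\bU{\bm U}
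\def\bW{\bm W}\def\bZ{\bm Z}
\def\bxi{\bm\xi}\def\bze{\bm\zeta}\def\bom{\bm\omega}
\def\bXi{\bm\Xi}\def\bGa{\bm\Gamma}\def\bOm{\bm\Omega}\def\bTh{\bm\Theta}
\def\bxs{\hat{\bm x}^{\rm s}}\def\hs{\hat s}\def\hnu{\hat\nu}
\def\ob{{\sf b}}\def\oc{{\sf c}}

\title{Finite-Sample State Evolution with Spectral Initialization\\
for Generalized Linear Models:\\ Above, At and Below the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate message passing (AMP) for a $d$-dimensional generalized linear model with Gaussian design, started from a spectral estimator. Mondelli and Venkataramanan proved that this algorithm obeys state evolution as $d\to\infty$, for a fixed number of iterations, a bounded Lipschitz preprocessing function, and a sampling ratio above the spectral threshold.

We prove finite-sample state evolution on both sides of the threshold and at the threshold itself. Above it, the error has the optimal order $d^{-1/2}$, with Gaussian tails and no logarithmic factor. Below it, the error is $O((\log d/d)^{1/2})$, and at the threshold it is $O((\log d/d)^{1/6})$. The bounds grow geometrically in the number of iterations, so state evolution holds for order $\log d$ iterations. The preprocessing function may be discontinuous and unbounded below, which admits the optimal one for phase retrieval. The main idea is a change of variables that turns the principal eigenvector into an exact AMP fixed point. A Kac--Rice computation then compares the law of its effective noise directly with a Gaussian law.
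\end{abstract}

\section{Introduction}

A generalized linear model (GLM) relates an unknown signal $\bx\in\R^d$ to observations $y_i\sim p(\cdot\mid\<\bm a_i,\bx\>)$, $1\le i\le n$. Phase retrieval, where only the modulus of $\<\bm a_i,\bx\>$ is seen, is a standard example. We take the sensing vectors $\bm a_i$ to be Gaussian and $n$ to be close to $\delta d$ for a fixed $\delta>0$.

In this regime, the iterates of approximate message passing (AMP) behave like a multiple of the signal plus Gaussian noise. The parameters of this description follow a scalar recursion called state evolution \cite{Bol,BM,Rangan}. The classical theory needs a starting point that is independent of the design. In phase retrieval, such a point carries no information about the signal, and one starts instead from a spectral estimator, the principal eigenvector of $\sum_i\cT_s(y_i)\bm a_i\bm a_i^\sT$. Its limiting correlation with the signal has a phase transition in $\delta$ \cite{LuLi,MM}.

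Mondelli and Venkataramanan \cite[Theorem 1]{MV} proved state evolution for this initialization above the transition. Building on \cite{MTV}, they approximate the eigenvector by $T$ steps of an auxiliary AMP that acts as a power method, and they send $T\to\infty$ after $d\to\infty$. Asymptotic results of this kind now also exist for gradient descent \cite{CS} and for orthogonally invariant designs \cite{ZJVM}. The double limit gives no error bound at finite $d$, and the power method relies on a spectral gap.

This paper removes both limitations for the Gaussian design. Theorem~\ref{thm:main} bounds the deviation from state evolution after $t$ iterations by $C^{t+1}$ times
\[
d^{-1/2}\ \text{ above the threshold},\qquad
(\log d/d)^{1/6}\ \text{ at it},\qquad
(\log d/d)^{1/2}\ \text{ below it}.
\]
The first rate is optimal, and the third is optimal up to the logarithm. The constants are uniform over signals. The function $\cT_s$ needs no continuity, lower bound or moment condition. Theorem~\ref{thm:asym} gives the corresponding limit under the weaker smoothness assumptions that \cite{MV} place on the algorithm. To our knowledge, no rate was previously available for spectrally initialized AMP in GLMs, and no state evolution was known for it at or below the threshold.

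The proof treats the eigenvector itself. We write it as an exact fixed point of a linear AMP and describe the design given this fixed point by the Kac--Rice formula. That formula contains a random determinant. We bound its $L^2$ norm by the Jacobian of the map that produces the effective noise, so the two cancel. The result is a comparison, valid for every event, between the true law of the effective noise and a standard Gaussian law (Proposition~\ref{prop:transfer}).

\medskip
\noindent\textbf{Other related work.}
For starting points independent of the design, finite-sample bounds appear in \cite{RV,Reeves}; those of Reeves \cite{Reeves} have the order $d^{-1/2}$. Chen, Shen and Xu \cite{CSX} follow randomly initialized Bayes-optimal AMP for noiseless phase retrieval for nearly $n^{1/3}$ iterations. For spiked Wigner matrices above the threshold, spectral initialization is treated asymptotically in \cite{MoV}, and non-asymptotically, with logarithmic losses, by Li and Wei \cite{LW}. The horizons in \cite{CSX,LW} are longer than ours, and they use properties of particular algorithms.

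Several of our tools are borrowed. The sequential description of a Gaussian matrix in Lemma~\ref{lem:explore} follows \cite{Lu,LW,Reeves,CSX}, and the use of uniform concentration over random coefficients follows \cite{LW}. The Kac--Rice formula was applied to GLM landscapes in \cite{MBB}. The idea of comparing a model with one in which an AMP fixed point is planted appears in \cite{CFM,Huang}. Second moments of characteristic polynomials of sample covariance matrices were studied in \cite{Kosters}. Our contribution is the comparison for the spectral estimator, including the regimes without a gap, and its consequences.

\section{Preliminaries}

\noindent\textbf{Notation and definitions.}
We write $\|\cdot\|$ for Euclidean and operator norms, and $O(e)$ for a quantity of norm at most $Ce$. Constants $C,c>0$ may change from line to line. A function $\psi:\R^2\to\R$ is PL(2) with constant $L$ if $|\psi(\bv)-\psi(\bv')|\le L(1+\|\bv\|+\|\bv'\|)\|\bv-\bv'\|$.

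\medskip
\noindent\textbf{Generalized linear models.}
The signal is deterministic, with $\|\bx\|^2=d$. The matrix $\bA\in\R^{n\times d}$ has i.i.d.\ ${\sf N}(0,1/d)$ entries, and $\bg=\bA\bx$. Given $\bA$, the observations $y_i\sim p(\cdot\mid g_i)$ are independent. Thus the pairs $(g_i,y_i)$ are i.i.d.\ copies of a pair $(G,Y)$ with $G\sim{\sf N}(0,1)$.

\medskip
\noindent\textbf{Spectral initialization.}
For a Borel function $\cT_s:\R\to\R$, set
\[
z_i=\cT_s(y_i),\qquad \bZ={\rm diag}(z_1,\dots,z_n),\qquad \bD_n=\bA^\sT\bZ\bA .
\]
Let $\bxs$ be a unit eigenvector for the largest eigenvalue $\lambda_1(\bD_n)$, with $\<\bxs,\bx\>\ge0$. Let $Z=\cT_s(Y)$ and $\tau=\operatorname{ess\,sup}Z$. When $0<\tau<\infty$, define for $0<s<1/\tau$
\[
F_s=\frac{sZ}{1-sZ},\quad
\gamma_0(s)=\delta\E\{F_s^2\},\quad
\gamma_1(s)=\delta\E\{F_s^2G^2\},\quad
\gamma_2(s)=\delta\E\{F_s(G^2-1)\}.
\]
We have $F_s>-1$ and $s\,\partial_sF_s=F_s+F_s^2$. Hence $F_s$ and its derivatives in $s$ are bounded, locally uniformly in $s$, whatever the lower tail of $Z$. Also $\gamma_0',\gamma_1'>0$, and all three functions vanish as $s\to0$. Put
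\[
s_*=\sup\{s\in(0,1/\tau):\ \gamma_0<1\text{ and }\gamma_2<1\text{ on }(0,s]\}.
\]
Our only assumption on the preprocessing is the following.
\begin{itemize}
\item[\textbf{(A)}] $0<\tau<\infty$ and $s_*<1/\tau$.
\end{itemize}
Without an argument, $\gamma_i$ means $\gamma_i(s_*)$. Under (A), the model is in exactly one of three regimes:
\[
\text{\emph{supercritical}: }\gamma_0<1=\gamma_2,\qquad
\text{\emph{critical}: }\gamma_0=\gamma_2=1,\qquad
\text{\emph{subcritical}: }\gamma_2<1=\gamma_0 .
\]
Define $a,\nu_*\ge0$ by
\begin{equation}\label{eq:a}
a^2=\frac{1-\gamma_0}{1-\gamma_0+\gamma_1},\qquad \nu_*^2=\frac{a^2}{1-a^2}=\frac{1-\gamma_0}{\gamma_1}.
\end{equation}
We also use $\Phi(s)=\delta\E\{F_sG^2\}/s$, $\Psi(s)=(1+\delta\E\{F_s\})/s$ and $\theta_*=\Psi(s_*)$. Direct calculation gives
\begin{equation}\label{eq:PhiPsi}
s(\Phi(s)-\Psi(s))=\gamma_2(s)-1,\qquad s^2\Phi'(s)=\gamma_1(s),\qquad s^2\Psi'(s)=\gamma_0(s)-1 .
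\end{equation}
In every regime, $\Phi(s_*)\le\theta_*$ and $a^2\Phi(s_*)+(1-a^2)\Psi(s_*)=\theta_*$.

\begin{remark}[Comparison of assumptions]\label{rem:compare}
In \cite{MV}, $\cT_s$ is bounded and Lipschitz, and assumption (A3) there requires $\E\{Z/(\lambda-Z)^2\}\to\infty$ as $\lambda\downarrow\tau$. This forces $\tau>0$ and $\gamma_0(s)\to\infty$ as $s\uparrow1/\tau$, so (A) holds for every $\delta$. Theorem 1 of \cite{MV} further requires a number $\lambda_\delta^*>\tau$ with $\gamma_0(1/\lambda_\delta^*)<1=\gamma_2(1/\lambda_\delta^*)$. By \eqref{eq:PhiPsi}, $\Phi-\Psi$ is strictly increasing while $\gamma_0<1$. Their setting is therefore supercritical, with $\lambda_\delta^*=1/s_*$ and the same $a$.
\end{remark}

\section{Generalized Approximate Message Passing with Spectral Initialization}

The generalized AMP (GAMP) algorithm of \cite{MV} uses functions $f_k:\R\to\R$ and $h_k:\R^2\to\R$, applied entrywise. Write $\bff^k=f_k(\bx^k)$ and $\bh^k=h_k(\bu^k;\by)$. It starts from
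\[
\bx^0=\sqrt{d/\delta}\;\bxs,\qquad \bh^{-1}=s_*\sqrt\delta\,\bZ\bA\bx^0,
\]
and computes, for $k\ge0$,
\begin{equation}\label{eq:gamp}
\bu^k=\frac1{\sqrt\delta}\bA\bff^k-\ob_k\bh^{k-1},\qquad
\bx^{k+1}=\frac1{\sqrt\delta}\bA^\sT\bh^k-\oc_k\bff^k .
\end{equation}
Here $\ob_k=\frac1n\sum_{i\le d}f_k'(x_i^k)$ and $\oc_k=\frac1n\sum_{i\le n}h_k'(u_i^k;y_i)$, with $h_k$ differentiated in its first argument. In the supercritical regime this is exactly the algorithm of \cite{MV}. The coefficient $s_*$ extends it to the other two.

Let $X\sim P_X$, $W\sim{\sf N}(0,1)$ and $(G,Y)$ be independent. Set $X_k=\mu_{X,k}X+\sigma_{X,k}W$ and $U_k=\mu_{U,k}G+\sigma_{U,k}W$, and let $\bar\ob_k=\E\{f_k'(X_k)\}/\delta$ and $\bar\oc_k=\E\{h_k'(U_k;Y)\}$. State evolution starts from $\mu_{X,0}=a/\sqrt\delta$, $\sigma_{X,0}^2=(1-a^2)/\delta$, and reads
\begin{equation}\label{eq:SE}
\begin{aligned}
\mu_{U,k}&=\E\{Xf_k(X_k)\}/\sqrt\delta,&
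\sigma_{U,k}^2&=\E\{f_k(X_k)^2\}/\delta-\mu_{U,k}^2,\\
\mu_{X,k+1}&=\sqrt\delta\,\E\{Gh_k(U_k;Y)\}-\bar\oc_k\E\{Xf_k(X_k)\},\quad&
\sigma_{X,k+1}^2&=\E\{h_k(U_k;Y)^2\}.
\end{aligned}
\end{equation}
For a test function $\psi$, the deviation from state evolution up to time $t$ is
\begin{align*}
{\rm Err}_t(\psi)={}&\max_{0\le k\le t+1}\Big|\frac1d\sum_{i=1}^d\psi(x_i,x_i^k)-\E\{\psi(X,X_k)\}\Big|\\
&+\max_{0\le k\le t}\Big|\frac1n\sum_{i=1}^n\psi(y_i,u_i^k)-\E\{\psi(Y,U_k)\}\Big|.
\end{align*}
Fix $L\ge1$. The following conditions concern $0\le k\le t$.
\begin{itemize}
\item[\textbf{(B1)}] The functions $f_k$ and $h_k(\cdot\,;y)$ are $L$-Lipschitz, $h_k$ is Borel, $|f_k(0)|\le L$, and $|h_k(0;y)|\le L(1+|y|)$.
\item[\textbf{(B2)}] The state evolution parameters up to $(\mu_{X,t+1},\sigma_{X,t+1})$ satisfy $|\mu|\le L$ and $1/L\le\sigma\le L$. Moreover $\E\{e^{Y^2/L^2}\}\le2$.
\item[\textbf{(B3)}] Either $f_k'$ and $h_k'(\cdot\,;y)$ are $L$-Lipschitz, or \eqref{eq:gamp} is run with $\bar\ob_k,\bar\oc_k$ in place of $\ob_k,\oc_k$.
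\end{itemize}

\begin{theorem}\label{thm:main}
Let $\bx$ be any vector with $\|\bx\|^2=d$, and let $P_X$ be its empirical distribution. Assume {\rm(A)} and {\rm(B1)--(B3)}, and let $\psi$ be {\rm PL(2)} with constant $L$. Let $r\ge1$. If the model is not supercritical, assume also that $r\ge\sqrt{\log d}$. Set
\[
\eps=\begin{cases}r/\sqrt d&\text{in the supercritical and subcritical regimes},\\
(r/\sqrt d)^{1/3}&\text{in the critical regime}.\end{cases}
\]
There is a constant $C$, depending only on $\delta$, $L$ and the law of $(G,Z)$, such that
\[
\PP\big({\rm Err}_t(\psi)>C^{t+1}\eps\big)\le Ce^{-r^2}
\]
whenever $|n-\delta d|\le r\sqrt d$ and $C^{t+1}\eps\le1$.
\end{theorem}

In particular, if $n=\delta d+O(\sqrt d)$, then in all three regimes the error is polynomially small for $t\le c\log d$. If no rate is wanted, (B2) and (B3) can be relaxed.

\begin{theorem}\label{thm:asym}
Fix $t$, and assume {\rm(A)}, {\rm(B1)}, $\E\{Y^2\}<\infty$ and $n/d\to\delta$. Let the empirical distribution of $\bx$ converge weakly to a law $P_X$ with second moment $1$. For $k\le t$, suppose that $\sigma_{X,k},\sigma_{U,k}>0$, and that $f_k'$ and each $h_k'(\cdot\,;y)$ are continuous almost everywhere. Then, in all three regimes, ${\rm Err}_t(\psi)\to0$ almost surely for every {\rm PL(2)} function $\psi$.
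\end{theorem}

For almost sure convergence, the pairs $(g_i,y_i)$ are understood to come from one infinite i.i.d.\ sequence. The condition $\sigma_{U,k}>0$, which the proof in \cite{MV} also uses, follows from $\sigma_{X,k}>0$ unless $f_k$ is constant. Section~\ref{sec:sketch} outlines the proofs, and the appendices complete them.

\medskip
\noindent\textbf{Can the rate be improved?}
Take a signal with $\sum_ix_i=0$ and the test function $\psi(x,u)=u$, so that $\E\{\psi(X,X_0)\}=0$. By rotational invariance (with ties broken uniformly), the component of $\bxs$ orthogonal to $\bx$ has a uniform direction. Its squared length tends to $1-a^2$. Hence $d^{-1/2}\sum_ix_i^0$ converges in law to ${\sf N}(0,(1-a^2)/\delta)$, and no bound of order $o(d^{-1/2})$ is possible in any regime. We do not prove a lower bound matching the critical rate. The exponent $1/6$ agrees with the order $d^{-1/3}$ of the squared overlap in the critically spiked Gaussian unitary ensemble \cite{BW}.

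\section{Examples}

\noindent\textbf{The optimal preprocessing function.}
Let $m(Y)=\E\{G^2\mid Y\}$ be nonconstant, and set $\delta_{\rm u}=1/\E\{(m(Y)-1)^2\}$. Take $Z=1-1/m(Y)$, so that $0<\tau\le1$. For $s<1$,
\[
F_s=\frac{s\,(m(Y)-1)}{s+(1-s)m(Y)},\qquad
\gamma_2(s)-\gamma_0(s)=\frac{1-s}{s}\gamma_1(s)>0 .
\]
Moreover $\gamma_2(s)$ increases to $\delta/\delta_{\rm u}$ as $s\uparrow1$. Thus, for every $\delta>\delta_{\rm u}$, (A) holds, the model is supercritical, and \eqref{eq:a} gives $a^2=1-s_*$. This is the optimal squared correlation identified in \cite{LAL}.

In noiseless phase retrieval, record the observation as $Y=|G|$, which is sub-Gaussian. Then $Z=1-1/G^2$ and $\delta_{\rm u}=1/2$. This variable is not integrable and violates (A3) of \cite{MV}. Earlier analyses replace it by bounded approximations \cite{LAL,MTV}. Our theorems apply to it unchanged.

\medskip
\noindent\textbf{Crossing the threshold.}
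In the same model, let $Z={\bf 1}\{Y>y_0\}$ with $y_0>0$. Then (A) holds for all $\delta$. The model is subcritical, critical or supercritical as $\delta$ is below, equal to or above
\[
\delta_{\rm c}=\PP(Z=1)^{-1}\big(\E\{G^2\mid Z=1\}-1\big)^{-2}.
\]
If $\delta\le\delta_{\rm c}$ and $\sum_ix_i=0$, all the means in \eqref{eq:SE} vanish. Theorem~\ref{thm:main} with $\psi(x,u)=xu$ then shows that every GAMP algorithm satisfying (B1)--(B3) needs at least $c\log d$ iterations to reach a constant correlation from this spectral estimator.

\section{Sketch of the Proof of Theorem \ref{thm:main}}\label{sec:sketch}

\noindent\textbf{The eigenvector as an exact fixed point.}
Let $\bP=\bI-\bx\bx^\sT/d$ and $\bW=\sqrt d\,\bA\bP$, so that
\[
\bA=\bg\bx^\sT/d+\bW/\sqrt d .
\]
The matrix $\bW$ is standard Gaussian on $\bx^\perp$ and independent of $(\bg,\by)$. Write $\bxs=\alpha\bx/\sqrt d+\beta\bom$, where $\beta\ge0$ and $\bom\perp\bx$ is a unit vector, and set $\bp=\bW\bom$.

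For an arbitrary $\bp\in\R^n$, define
\[
\Lambda(\bp)=\max_{\alpha^2+\beta^2=1}\<\alpha\bg+\beta\bp,\bZ(\alpha\bg+\beta\bp)\>.
\]
This is the top eigenvalue of a $2\times2$ matrix. Where $\Lambda(\bp)>\<\bg,\bZ\bg\>$, it is simple, and there is a unique maximizer with $\beta>0$, which is smooth in $\bp$. Let $\bq=\alpha\bg+\beta\bp$ for this maximizer. Let $\cO$ be the open set where $\Lambda(\bp)>\<\bg,\bZ\bg\>$ and $\bZ\bq\ne0$. Draw $\varrho$ uniformly from $[\sqrt d-1,\sqrt d]$, independently of the data. On $\cO$, define the following functions of $\bp$:
\[
\bn=\frac{\bZ\bq}{\|\bZ\bq\|},\qquad
\hs=\frac{\varrho\beta}{\|\bZ\bq\|},\qquad
\hnu=\frac\alpha\beta,\qquad
\bxi=\bp-\varrho\,\bn .
\]
Let $\bF_s=s\bZ(\bI-s\bZ)^{-1}$. Since $\varrho\bn=\hs\bZ(\hnu\bg+\bp)$, whenever $\hs<1/\tau$ we have
\begin{equation}\label{eq:fixed}
\varrho\bn=\bF_{\hs}(\hnu\bg+\bxi),\qquad \bp=\bxi+\bF_{\hs}(\hnu\bg+\bxi).
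\end{equation}
This is the fixed-point equation of a linear AMP with effective noise $\bxi$. We show that $\bxi$, evaluated at the true $\bp$, is comparable to a standard Gaussian vector, jointly with the noise created by later iterations.

\medskip
\noindent\textbf{Exploring the design.}
Fix $R<\min(n,d)$. Let $\Theta_{lj}$, for $1\le l\le R$ and $0\le j\le R$, be standard Gaussian, and let $\chi$ have the chi distribution with $d-1$ degrees of freedom. These auxiliary variables are independent of each other and of everything above.

Step $j$ of an \emph{exploration} chooses a unit vector $\bom_j$ orthogonal to $\bx,\bom_1,\dots,\bom_{j-1}$ and reveals $\bW\bom_j$. It then chooses a unit vector $\bn_j$ orthogonal to $\bn_1,\dots,\bn_{j-1}$ and reveals $\bW^\sT\bn_j$. After the respective products, it records
\begin{equation}\label{eq:rule}
\begin{aligned}
\bxi_j&=\bW\bom_j+\sum_{l<j}\big(\Theta_{lj}-\<\bn_l,\bW\bom_j\>\big)\bn_l,\\
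\bze_j&=\bW^\sT\bn_j+\sum_{l\le j}\big(\Theta_{jl}-\<\bn_j,\bW\bom_l\>\big)\bom_l+\Theta_{j0}\,\bx/\sqrt d .
\end{aligned}
\end{equation}
Each choice may depend measurably on $(\bx,\bg,\by)$ and on everything revealed or recorded so far. An exploration \emph{started at $(\bom,\bp)$} uses this rule for $j\ge2$, and for $j=1$ it sets
\[
\bom_1=\bom,\quad \bn_1=\bn(\bp),\quad \bxi_1=\bxi(\bp),\quad
\bze_1=\chi\bom+\Theta_{10}\bx/\sqrt d,\quad \Theta_{11}=\chi-\varrho .
\]
Let $\bOm,\bN,\bXi,\bGa$ have columns $\bom_j,\bn_j,\bxi_j,\bze_j$, and let $\bTh=(\Theta_{lj})_{1\le l,j\le R}$.

\medskip
\noindent\textbf{Comparison with a Gaussian law.}
Let $\PP$ be the law of $(\bg,\by,\varrho,\bXi,\bGa)$ for an exploration started at the pair $(\bom,\bp)$ of the spectral estimator. Let $\QQ$ be the law obtained by replacing $\bXi,\bGa$ with standard Gaussian matrices, independent of each other and of $(\bg,\by,\varrho)$.

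\begin{proposition}\label{prop:transfer}
Assume {\rm(A)}. There are $C,c>0$, depending only on $\delta$ and the law of $(G,Z)$, with the following property. Let $1\le r\le c\sqrt d$ and $|n-\delta d|\le r\sqrt d$. For every such exploration and every Borel set $\cE$:
\begin{itemize}
\item[(a)] If $r\ge\sqrt{\log d}$, then $\PP(\cE)\le e^{Cr^2}\QQ(\cE)^c+Ce^{-r^2}$.
\item[(b)] In the supercritical regime, $\PP(\cE)\le C\,\QQ(\cE)^{1/2}+Ce^{-cd}$.
\item[(c)] For $r,\eps$ as in Theorem~\ref{thm:main}, $|\hs-s_*|+|\hnu-\nu_*|\le C\eps$ with probability at least $1-Ce^{-r^2}$.
\end{itemize}
\end{proposition}

Lemma~\ref{lem:KR} bounds $\PP$ by a weighted Gaussian law. Above the threshold the weight is bounded. At and below the threshold it can be exponentially large, because the Kac--Rice formula also counts eigenvectors inside the bulk. We exclude these using a lower bound on $\lambda_1(\bD_n)$ of accuracy $r/\sqrt d$ (Lemma~\ref{lem:lower}).

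\medskip
\noindent\textbf{From the comparison to state evolution.}
We explore along the vectors that GAMP multiplies by $\bA$ and $\bA^\sT$. Each iterate is then close to a multiple of $\bx$ or $\bg$, plus a combination of the columns of $\bGa$ or $\bXi$. Under $\QQ$, empirical averages concentrate uniformly over such combinations. Proposition~\ref{prop:transfer} carries this over to $\PP$, and a deterministic induction completes the proof.

\section{Discussion}

Above the threshold, the dependence between the spectral estimator and the design costs nothing in the order of the error in state evolution. Below it, the cost is at most $\sqrt{\log d}$. Proposition~\ref{prop:transfer} does not involve the form of GAMP, so it also applies to other algorithms that use matrix--vector products after a spectral start.

Our constants are not uniform as $\delta$ approaches the threshold, and the behavior inside the critical window remains open. We also do not treat the case $s_*=1/\tau$. Longer horizons for stable algorithms might follow by combining our comparison with the error recursions of \cite{LW,CSX}.

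{\small
\begin{thebibliography}{99}
\bibitem{BW} Z.~Bao and D.~Wang. Eigenvector distribution in the critical regime of BBP transition. \emph{Probab. Theory Related Fields}, 2022.
\bibitem{BM} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{CFM} M.~Celentano, Z.~Fan and S.~Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. \emph{Ann. Statist.}, 2023.
\bibitem{CS} Y.~Chen and Y.~Shen. Learning single index model with gradient descent: spectral initialization and precise asymptotics. arXiv:2509.23527.
\bibitem{CSX} Y.~Chen, Y.~Shen and X.~Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.
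\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{Huang} B.~Huang. Capacity threshold for the Ising perceptron. \emph{FOCS}, 2024.
\bibitem{Kosters} H.~K\"osters. Characteristic polynomials of sample covariance matrices. \emph{J. Theoret. Probab.}, 2011.
\bibitem{LW} G.~Li and Y.~Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313.
\bibitem{Lu} Y.~M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{LuLi} Y.~M. Lu and G.~Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. \emph{Inf. Inference}, 2020.
\bibitem{LAL} W.~Luo, W.~Alghamdi and Y.~M. Lu. Optimal spectral initialization for signal recovery with applications to phase retrieval. \emph{IEEE Trans. Signal Process.}, 2019.
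\bibitem{MBB} A.~Maillard, G.~Ben Arous and G.~Biroli. Landscape complexity for the empirical risk of generalized linear models. \emph{MSML}, 2020.
\bibitem{Milnor} J.~Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 1964.
\bibitem{MM} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. \emph{Found. Comput. Math.}, 2019.
\bibitem{MTV} M.~Mondelli, C.~Thrampoulidis and R.~Venkataramanan. Optimal combination of linear and spectral estimators for generalized linear models. arXiv:2008.03326.
\bibitem{MV} M.~Mondelli and R.~Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. arXiv:2010.03460.
\bibitem{MoV} A.~Montanari and R.~Venkataramanan. Estimation of low-rank matrices via approximate message passing. \emph{Ann. Statist.}, 2021.
\bibitem{Rangan} S.~Rangan. Generalized approximate message passing for estimation with random linear mixing. \emph{ISIT}, 2011.
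\bibitem{Reeves} G.~Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.
\bibitem{RV} C.~Rush and R.~Venkataramanan. Finite sample analysis of approximate message passing algorithms. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZJVM} Y.~Zhang, H.~C. Ji, R.~Venkataramanan and M.~Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
\end{thebibliography}}

\appendix

\section{Proof of the Main Results}

Throughout, $1\le r\le c_0\sqrt d$ and $|n-\delta d|\le r\sqrt d$, where the constant $c_0$ is decreased finitely many times. In particular, $d$ is large. An event is \emph{overwhelming} if its probability is at least $1-Ce^{-cd}$. We use Bernstein's inequality and the standard singular value bounds for Gaussian matrices \cite{Ver} without further reference. When $r^2\ge\log d$, union bounds over polynomially many events only change constants.

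Let $B_s=F_s+F_s^2=sZ/(1-sZ)^2$ and $\bB_s=\bF_s+\bF_s^2$. A subscript $*$ means $s=s_*$. Completing the square gives, whenever $s\bZ\prec\bI$ and for all $\bq,\bw\in\R^n$,
\begin{equation}\label{eq:square}
s\<\bq,\bZ\bq\>=\<\bw,\bF_s\bw\>+\|\bq-\bw\|^2-\big\|(\bI-s\bZ)^{1/2}(\bq-\bw-\bF_s\bw)\big\|^2 .
\end{equation}

\subsection{The Exploration}

Suppose that some $z_i>0$, which is overwhelming. Then the true $\bp$ almost surely lies in $\cO$. Indeed, $\Lambda(\bp)=d\lambda_1(\bD_n)$. If this equaled $\<\bg,\bZ\bg\>$, then $\bx$ would be an eigenvector and $\bW^\sT\bZ\bg=0$, a null event. If $\bZ\bq=0$, then $\lambda_1(\bD_n)=0$ and all rows of $\bA$ with $z_i\ne0$ are orthogonal to $\bxs$. The rows are in general position, so these rows are linearly independent. But then $\bD_n$ has a positive eigenvalue, a contradiction.

Let $m=d-2$. Choose piecewise smooth matrices $\bU=\bU(\bp)$ and $\bQ=\bQ(\bom)$ whose columns are orthonormal bases of $\bn^\perp$ and $\{\bx,\bom\}^\perp$. The eigenvalue equation implies that $\bW^\sT\bn$ is parallel to $\bom$. Hence
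\begin{equation}\label{eq:planted}
\bW=\bp\,\bom^\sT+\bU\bH\bQ^\sT\qquad\text{for some }\bH\in\R^{(n-1)\times m}.
\end{equation}

\begin{lemma}\label{lem:explore}
Fix $(\bg,\by,\varrho)$. Suppose that either (i) all steps follow \eqref{eq:rule}, or (ii) $\bW$ has the form \eqref{eq:planted} and the exploration starts at $(\bom,\bp)$. Then
\begin{equation}\label{eq:ident}
\bW\bOm=\bXi+\bN(\bGa^\sT\bOm-\bTh),\qquad
\bW^\sT\bN=\bP\bGa+\bOm(\bXi^\sT\bN-\bTh^\sT).
\end{equation}
In case (i), with $\bW$ Gaussian, the columns of $\bXi,\bGa$ are independent standard Gaussian vectors. In case (ii), with $\bp$ fixed, $\bom$ uniform and $\bH$ an independent standard Gaussian matrix, the same holds for all columns except $\bxi_1$.
\end{lemma}

\begin{proof}
By construction, $(\bI-\bN\bN^\sT)(\bW\bOm-\bXi)=0$ and $(\bP-\bOm\bOm^\sT)(\bW^\sT\bN-\bGa)=0$. For \eqref{eq:ident}, it remains to check that
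\[
\<\bn_l,\bW\bom_j\>=\<\bn_l,\bxi_j\>+\<\bze_l,\bom_j\>-\Theta_{lj}.
\]
For $l<j$, the first term on the right is $\Theta_{lj}$ and the second equals the left side. For $l\ge j$ the roles are reversed. The exception is $l=j=1$ in case (ii), where the two terms are $\<\bn,\bp\>-\varrho$ and $\chi$, and the identity again holds.

By induction, given the past, the compression of $\bW$ to the orthogonal complements of the directions already queried is standard Gaussian. In case (ii) this holds after step 1 by \eqref{eq:planted}. Each new vector in \eqref{eq:rule} takes its unexplored components from this compression, and its other components from fresh auxiliary variables. It is therefore standard Gaussian given the past.
\end{proof}

\subsection{A Lower Bound on the Top Eigenvalue}

\begin{lemma}\label{lem:lower}
If $r\ge\sqrt{\log d}$, then $\lambda_1(\bD_n)\ge\theta_*-Cr/\sqrt d$ with probability at least $1-Ce^{-r^2}$.
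\end{lemma}

\begin{proof}
We construct an approximate solution of \eqref{eq:fixed} by a Lanczos-type recursion. All estimates hold outside an event of probability $Ce^{-r^2}$.

\emph{Frames.} Take $R=\lceil(\sqrt d/r)^{1/2}\rceil$ and explore as in case (i), with $\bom_1$ fixed. Obtain the $\bn_j$ by Gram--Schmidt from the columns
\[
\bar\bn_1=\bF_*\bg/\sqrt{\gamma_1d},\qquad \bar\bn_j=\bF_*\bxi_j/\sqrt{\gamma_0d}\quad(j\ge2)
\]
of a matrix $\bar\bN$. Let $\bom_{j+1}$ be the direction of the projection of $\bze_j$ on $\{\bx,\bom_1,\dots,\bom_j\}^\perp$. The length $\chi_j$ of this projection is chi distributed with $d-1-j$ degrees of freedom, so $\chi_j=\sqrt d+O(r)$.

The entries of $\bm E=\bar\bN^\sT\bar\bN-\bI$ are $O(r/\sqrt d)$, so $\|\bm E\|_F\le CRr/\sqrt d$, which is small. Write $\bar\bN=\bN(\bI+\bm T)$ with $\bm T$ upper triangular. Then $\bm T+\bm T^\sT=\bm E-\bm T^\sT\bm T$, so $\sqrt2\|\bm T\|_F\le\|\bm E\|_F+\|\bm T\|_F^2$. Continuity of the Cholesky factor along $\bI+u\bm E$, $0\le u\le1$, gives $\|\bm T\|_F\le\|\bm E\|_F$. Thus $\|\bN-\bar\bN\|\le CRr/\sqrt d$.

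\emph{Coefficients.} There is a deterministic unit vector $\bc\in\R^R$, with $c_1=0$ and the convention $c_{R+1}=0$, such that
\[
\big(c_2-\sqrt{1-\gamma_0}\big)^2+\sum_{j=2}^R\big(c_{j+1}-\sqrt{\gamma_0}\,c_j\big)^2\le C/R^2 .
\]
For $2\le j\le R$, take $c_j\propto\gamma_0^{j/2}$ if $\gamma_0<1$, and $c_j\propto\sin(\pi(j-1)/R)$ if $\gamma_0=1$. Let $\bc^+=(c_2,\dots,c_{R+1})$. By \eqref{eq:a},
\[
\sqrt d\,\bar\bN\bc^+=\bF_*(\nu_*\bg+\bXi\bc)+O(\sqrt d/R).
\]
Let $\bL=\bGa^\sT\bOm-\bTh$. Our choice of the $\bom_j$ gives $(\bL\bc)_l=\chi_lc_{l+1}-\sum_{j>l}\Theta_{lj}c_j$. The last sums are independent centered Gaussians of variance at most one. Consequently
\[
\bL\bc=\sqrt d\,\bc^++O(r+\sqrt R),\qquad \|\bL\bc\|\ge\<\bc^+,\bL\bc\>\ge\sqrt d-Cr .
\]
The residual $\be=\bN\bL\bc-\bF_*(\nu_*\bg+\bXi\bc)$ therefore satisfies $\|\be\|^2\le C(R^2r^2+d/R^2)\le Cr\sqrt d$.

\emph{Rows with very negative weights.} Let $S=\{i:z_i<-M\}$, and let a subscript $S$ denote restriction to these rows. We have $\|\bar\bN_S\|\le C(\|\bg_S\|+\sqrt{|S|}+\sqrt R+r)/\sqrt d$. So, for a large constant $M$, $|S|\le d/4$ and $\|\bN_S\|\le1/2$.

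Let $V$ be the orthogonal complement of $\bx$ and the columns of $\bOm,\bGa$. It has dimension at least $d-R-2$, and $\bN^\sT\bW$ vanishes on it by \eqref{eq:ident}. Given the exploration, $\bW_S$ restricted to $V$ has independent Gaussian columns with covariance $\bI-\bN_S\bN_S^\sT\succeq\frac34\bI$. Its smallest singular value is thus at least $c\sqrt d$. Hence some $\bom'\in V$ satisfies $(\bW\bom')_S=-\be_S$ and $\|\bom'\|\le C\|\be\|/\sqrt d$.

\emph{Rayleigh quotient.} Let $\beta_*=\sqrt{1-a^2}$, and set
\[
\bv=a\bx/\sqrt d+\beta_*(\bOm\bc+\bom'),\qquad \bq=\sqrt d\,\bA\bv,\qquad \bw=a\bg+\beta_*\bXi\bc .
\]
Then $\|\bv\|^2=1+O(r/\sqrt d)$. By \eqref{eq:ident}, $\bq-\bw=\beta_*(\bN\bL\bc+\bW\bom')$ is a sum of orthogonal vectors, so $\|\bq-\bw\|^2\ge\beta_*^2d-Cr\sqrt d$. The vector $\bq-\bw-\bF_*\bw=\beta_*(\be+\bW\bom')$ vanishes on $S$ and has squared norm $O(r\sqrt d)$. Finally, $\bXi\bc$ is standard Gaussian and independent of $(\bg,\by)$. Now \eqref{eq:square} gives
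\[
\<\bq,\bZ\bq\>\ge d\big(a^2\Phi(s_*)+\beta_*^2\Psi(s_*)\big)-Cr\sqrt d=d\theta_*-Cr\sqrt d .
\]
Divide by $d\|\bv\|^2$.
\end{proof}

\subsection{Coarse Localization}

\begin{lemma}\label{lem:coarse}
Fix $\eta>0$. If $n/d$ is close enough to $\delta$, the event $\{|\hnu-\nu_*|\le\eta,\ \hs\le s_*+\eta\}$ is overwhelming, with constants depending on $\eta$.
\end{lemma}

\begin{proof}
Let $Z'$ be a function of $Z$, with associated diagonal matrix $\bZ'$. Let $s>0$ satisfy $\operatorname{ess\,sup}sZ'<1$, and fix $e>0$. We claim that, overwhelmingly, every $\bq=\alpha\bg+\beta\bW\bom$ with $\alpha^2+\beta^2=1$ and unit $\bom\perp\bx$ satisfies
\begin{equation}\label{eq:gordon}
\frac{\<\bq,\bZ'\bq\>}{d}<\delta\,\E\Big\{\frac{Z'(\alpha^2G^2+\beta^2)}{1-sZ'}\Big\}+\frac{\beta^2}{s}+e .
\end{equation}
Given $(\bg,\by)$, apply Lemma~\ref{lem:gordon} to the closed set $\cS$ of those $\bp$ for which some $\alpha\bg+\beta\bp$ violates \eqref{eq:gordon}. Let $\bxi',\chi$ be as in that lemma, and let $\bF'=s\bZ'(\bI-s\bZ')^{-1}$, which is bounded. If $\|\bp-\bxi'\|\le\chi$, then \eqref{eq:square} with $\bw=\alpha\bg+\beta\bxi'$ gives $s\<\bq,\bZ'\bq\>\le\<\bw,\bF'\bw\>+\beta^2\chi^2$. So ${\rm dist}(\bxi',\cS)\le\chi$ forces one of $\<\bg,\bF'\bg\>$, $\<\bg,\bF'\bxi'\>$, $\<\bxi',\bF'\bxi'\>$, $\chi^2$ to deviate from its mean by order $ed$. This proves the claim.

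For the true $\bq$, Lemma~\ref{lem:lower} with $r$ a small multiple of $\sqrt d$ shows that $\<\bq,\bZ\bq\>/d\ge\theta_*-e$ overwhelmingly. Taking $Z'=Z$, we get for each fixed $s$
\[
\theta_*-2e\le\alpha^2\Phi(s)+\beta^2\Psi(s).
\]
In the subcritical regime, $s=s_*$ gives $\alpha^2\le Ce$. In the other regimes $\Phi(s_*)=\Psi(s_*)$. Taking $s=s_*\pm\sqrt e$ and using \eqref{eq:PhiPsi}, we obtain $|\alpha^2\gamma_1-\beta^2(1-\gamma_0)|\le C\sqrt e$, that is, $|\alpha^2-a^2|\le C\sqrt e$. Since $e$ is arbitrary and $a<1$, this proves the assertion on $\hnu$ and keeps $\beta$ away from zero.

For $\hs$, fix $M$ and $0<u<1/(2M)$. Let $Z'=Z/(1+uZ)$ on $\{Z\ge-M\}$ and $Z'=Z$ elsewhere. The value $s=s_*+u$ is admissible, and
\[
\frac{Z'}{1-sZ'}\le\frac{Z}{1-s_*Z}+\frac{u}{s_*^2}{\bf 1}\{Z<-M\},\qquad Z-Z'\le\frac{uZ^2}{1-uM}.
\]
Subtract \eqref{eq:gordon} from $\<\bq,\bZ\bq\>/d\ge\theta_*-e$, and use $\Phi(s_*)\le\Psi(s_*)=\theta_*$. This yields
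\[
\frac{\|\bZ\bq\|^2}{(1-uM)d}\ge\frac{\beta^2}{s_*(s_*+u)}-\frac{\delta}{s_*^2}\E\{(1+G^2){\bf 1}\{Z<-M\}\}-\frac{2e}{u}.
\]
Choose $M$ large, then $u$ small, then $e$ small. We get $\hs\le\beta\sqrt d/\|\bZ\bq\|\le s_*+\eta$.
\end{proof}

\subsection{The Kac--Rice Bound}

For $\bp\in\cO$, let $\bK=\bU^\sT(D\bn)\bU$, where $D$ is the differential in $\bp$. Write $(\alpha,\beta)=(\cos\varphi,\sin\varphi)$ and $\tilde\bq=-\beta\bg+\alpha\bp$. The $2\times2$ eigenvalue equation gives
\begin{equation}\label{eq:2x2}
\<\tilde\bq,\bZ\bq\>=0,\qquad \<\bp,\bZ\bq\>=\beta\Lambda,\qquad\text{and hence}\qquad \varrho\<\bp,\bn\>=\hs\Lambda .
\end{equation}
Differentiate the first identity in a direction $\de\bp\perp\bn$. This gives $\de\varphi=\beta\<\bZ\tilde\bq,\de\bp\>/(\Lambda-\<\tilde\bq,\bZ\tilde\bq\>)$, where the denominator is the positive gap of the $2\times2$ matrix. Since $\de\bq=\beta\,\de\bp+\tilde\bq\,\de\varphi$,
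\begin{equation}\label{eq:K}
\varrho\bK=\hs\,\bU^\sT\Big(\bZ+\frac{\bZ\tilde\bq\tilde\bq^\sT\bZ}{\Lambda-\<\tilde\bq,\bZ\tilde\bq\>}\Big)\bU .
\end{equation}
Let $\kappa_1\ge\dots\ge\kappa_{n-1}$ be the eigenvalues of $\varrho\bK$. By interlacing, $\kappa_2\le\hs\tau$. Because $\bn^\sT D\bn=0$, the matrix $D\bxi=\bI-\varrho D\bn$ is block triangular, with eigenvalues $1$ and $1-\kappa_i$. Fix $s_1\in(s_*,1/\tau)$, and set
\[
\Delta(\bp)=\hs\Lambda(\bp)-\tr\bB_{\hs}.
\]
Let $\phi_n$ be the standard Gaussian density on $\R^n$.

\begin{lemma}\label{lem:KR}
Condition on $(\bg,\by,\varrho)$. Let $\cP\subseteq\cO$ be a Borel set on which $\hs\le s_1$ and $\kappa_1\ne1$. Then
\[
\PP(\bp\in\cP,\ \cE)\le C\int_\cP\Big(1+\frac1{|1-\kappa_1|}\Big){\sf B}(\bp)\;
\QQ\big(\cE\mid\bxi_1=\bxi(\bp)\big)^{1/2}\phi_n(\bxi(\bp))\,|\det D\bxi(\bp)|\,\de\bp,
\]
where
\[
{\sf B}(\bp)=d^2\max_{0\le\vartheta\le2}\exp\Big(-\vartheta\Delta(\bp)-\frac{\vartheta^2\tr\bB_{\hs}^2}{1+C\vartheta}\Big).
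\]
If $\Delta\ge c'd$ on $\cP$, then ${\sf B}$ can be replaced by a constant depending on $c'$.
\end{lemma}

\begin{proof}
Regard \eqref{eq:planted} as a map from $(\bom,\bp,\bH)$ to the matrices that annihilate $\bx$. Both spaces have dimension $n(m+1)$. Write $\de\bom=\bQ\,\de\bv$, and differentiate the relations $\bW\bom=\bp$, $\bW^\sT\bn=\<\bp,\bn\>\bom$ and $\bU^\sT\bW\bQ=\bH$. In orthonormal coordinates,
\begin{align*}
(\de\bW)\bom&=\de\bp-\bU\bH\,\de\bv,\\
\bQ^\sT(\de\bW)^\sT\bn&=\<\bp,\bn\>\,\de\bv-\bH^\sT\bU^\sT(D\bn)\,\de\bp,\\
\bU^\sT(\de\bW)\bQ&=\de\bH+\text{terms linear in }(\de\bp,\de\bv).
\end{align*}
By a Schur complement, the Jacobian is $\mathcal J=|\det(\<\bp,\bn\>\bI_m-\bH^\sT\bK\bH)|$. The Gaussian density at $\bW$ equals $(2\pi)^{-m/2}\phi_n(\bp)$ times the standard Gaussian density at $\bH$.

For fixed auxiliary variables, the exploration is a function of $(\bom,\bp,\bH)$. By the area formula, the Gaussian measure of the image of a set is at most the integral over that set of $\mathcal J$ times the density. Averaging over the auxiliary variables gives
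\[
\PP(\bp\in\cP,\ \cE)\le\frac{|\mathbb S^m|}{(2\pi)^{m/2}}\int_\cP\phi_n(\bp)\,\E\{\mathcal J{\bf 1}_\cE\}\,\de\bp ,
\]
where $\bom$ is now uniform and $\bH$ is Gaussian. By Cauchy--Schwarz and Lemma~\ref{lem:explore}(ii), the expectation is at most $\E\{\mathcal J^2\}^{1/2}\,\QQ(\cE\mid\bxi_1=\bxi(\bp))^{1/2}$.

Apply Lemma~\ref{lem:det} to $\varrho\bK$ with $T=\varrho\<\bp,\bn\>=\hs\Lambda$. It gives
\[
\E\{\mathcal J^2\}^{1/2}\le C\,{\sf B}_0\,\varrho^{-m}(m/e)^me^{T}\,\frac{1+|\kappa_1|}{|1-\kappa_1|}\,|\det D\bxi| .
\]
Now $\phi_n(\bp)e^T=\phi_n(\bxi)e^{\varrho^2/2}$, and Stirling's formula gives $|\mathbb S^m|(2\pi)^{-m/2}\le C(e/m)^{m/2}$. The scalar factors multiply to
\[
\exp\Big\{\frac m2\Big(\frac{\varrho^2}m-1-\log\frac{\varrho^2}m\Big)\Big\}\le C,
\]
because $\varrho^2=m+O(\sqrt m)$.

It remains to bound ${\sf B}_0$ through the function ${\sf M}$ of Lemma~\ref{lem:det}. The function $b(\kappa)=\kappa/(1-\kappa)^2$ and its square are bounded and of bounded variation on $(-\infty,s_1\tau]$. By \eqref{eq:K} and interlacing, the counting functions of $(\kappa_i)_{i\ge2}$ and $(\hs z_i)_{i\le n}$ differ by at most two. Hence $\sum_{i\ge2}b(\kappa_i)^j=\tr\bB_{\hs}^j+O(1)$ for $j=1,2$. The inequality $\log(1+u)\le u-u^2/(2+2\max(u,0))$ then gives
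\[
\log{\sf M}(\vartheta)\le-\vartheta\Delta-\frac{\vartheta^2\tr\bB_{\hs}^2}{1+C\vartheta}+C\vartheta .
\]
Both assertions follow.
\end{proof}

\subsection{Proof of Proposition \ref{prop:transfer}}

By \eqref{eq:fixed} and the first identity in \eqref{eq:2x2}, $(\hs,\hnu)$ is a zero of $E=(E_1,E_2)$ at $\bxi=\bxi(\bp)$, where
\[
E_1(s,\nu;\bxi)=\frac{\|\bF_s(\nu\bg+\bxi)\|^2-\varrho^2}{d},\qquad
E_2(s,\nu;\bxi)=\frac{\<\bg-\nu\bxi,\bF_s(\nu\bg+\bxi)\>-\nu\varrho^2}{d}.
\]

\noindent\textbf{Proof of (a).}
Let $\ell=\E\{B_*F_*\}/\E\{F_*^2\}$, which is positive because $B_*F_*=F_*^2(1+F_*)$. Then
\[
v_1:=\E\{(B_*-\ell F_*)^2\}<v_0:=\E\{B_*^2\}.
\]
Fix $b\in(1,2]$ with $bv_1<v_0$, and then a small constant $\eta>0$. With probability $1-Ce^{-r^2}$, we have $\|\bg\|\le2\sqrt n$, and each of the sums
\[
\tr\bF_*,\quad\<\bg,\bF_*\bg\>,\quad\tr\bB_*^2,\quad\tr(\bB_*-\ell\bF_*)^2,\quad\tr\bB_{s_*\pm\eta}
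\]
is within $Cr\sqrt d$ of $\delta d$ times the mean of one summand. Restrict to such $(\bg,\by)$. Let $\cP$ consist of the $\bp\in\cO$ with
\[
\|\bp\|\le C\sqrt d,\quad|\hnu-\nu_*|\le\eta,\quad\hs\le s_*+\eta,\quad
\Lambda\ge d\theta_*-Cr\sqrt d,\quad|1-\kappa_1|\ge e^{-2r^2}.
\]
Given the data, $\kappa_1$ is a fixed multiple of $\varrho$. So the last condition fails with probability at most $4\sqrt d\,e^{-2r^2}$. Together with Lemmas~\ref{lem:lower} and~\ref{lem:coarse}, this gives $\PP(\bp\notin\cP)\le Ce^{-r^2}$.

\emph{Each $\bxi$ has at most $Cn^2$ preimages in $\cP$.}
By \eqref{eq:fixed}, distinct preimages $\bp$ give distinct zeros $(\hs,\hnu)$ of $E(\cdot\,;\bxi)$. These zeros are isolated. To see this, let $(s',\nu')$ be a nearby zero, and put $\bp'=\bxi+\bF_{s'}(\nu'\bg+\bxi)$, which is near $\bp$. The equations say that $\|s'\bZ(\nu'\bg+\bp')\|=\varrho$ and that $(\nu',1)$ is an eigenvector of the $2\times2$ matrix of $\bp'$. By continuity it is the top one. Hence $(\hs,\hnu)(\bp')=(s',\nu')$ and $\bxi(\bp')=\bxi$. As $D\bxi(\bp)$ is invertible, $\bp'=\bp$, and the two zeros coincide.

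After clearing denominators, $E_1,E_2$ are polynomials in $(s,\nu)$ of degree at most $2n+2$. A subset of $\R^2$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)$ connected components \cite{Milnor}. This proves the claim.

\emph{The weight.} We show that ${\sf B}(\bp)\le d^2\,{\sf W}(\bxi(\bp))$ on $\cP$, for a function ${\sf W}$ with $\int{\sf W}^b\phi_n\le e^{Cr^2}$. The function $\tr\bB_s/s=\sum_iz_i/(1-sz_i)^2$ is increasing in $s$. Its population version $\delta\E\{B_s\}/s$ is strictly increasing and equals $\theta_*-(1-\gamma_0)/s_*$ at $s_*$. Thus $\Delta\ge0$ on all of $\cP$ in the supercritical regime, and on $\cP\cap\{\hs\le s_*-\eta\}$ in the other regimes. At these points ${\sf B}\le d^2$.

It remains to treat $\gamma_0=1$, $|\hnu|\le\eta$ and $|\hs-s_*|\le\eta$. Here the same monotonicity gives $\Delta\ge-C\eta d$, while $\tr\bB_{\hs}^2\ge n(v_0-C\eta)$. So the maximum defining ${\sf B}$ is attained at some $\vartheta\le C\eta$. In these bounds and the next ones, $C$ does not depend on $\eta$.

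We combine two inequalities. First, \eqref{eq:fixed} and \eqref{eq:2x2} give
\[
\hs\Lambda=\<\bxi,\bF_{\hs}(\hnu\bg+\bxi)\>+\|\bF_{\hs}(\hnu\bg+\bxi)\|^2
\ge\<\bxi,\bB_{\hs}\bxi\>+\hnu\<(\bF_{\hs}+2\bF_{\hs}^2)\bg,\bxi\>.
\]
Second, \eqref{eq:square} with $\bw=\alpha\bg+\beta\bxi$ gives $s_*\Lambda\le\<\bw,\bF_*\bw\>+\beta^2\varrho^2$. Both $\<\bg,\bF_*\bg\>$ and $\tr\bF_*+\varrho^2$ are at most $s_*d\theta_*+Cr\sqrt d$. The lower bound on $\Lambda$ therefore implies
\[
\<\bxi,\bF_*\bxi\>-\tr\bF_*+2\hnu\<\bF_*\bg,\bxi\>\ge-Cr\sqrt d .
\]
Adding $\ell$ times this inequality to the first yields $-\Delta\le V_{\hs,\hnu}(\bxi)+Cr\sqrt d$, where
\[
V_{s,\nu}(\bxi)=\<\bxi,(\ell\bF_*-\bB_s)\bxi\>-\tr(\ell\bF_*-\bB_s)+\nu\<(2\ell\bF_*-\bF_s-2\bF_s^2)\bg,\bxi\>.
\]
So ${\sf B}/d^2$ is at most the maximum, over $0\le\vartheta\le C\eta$ and $|s-s_*|,|\nu|\le\eta$, of
\begin{equation}\label{eq:tilt}
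\exp\big(\vartheta V_{s,\nu}(\bxi)+C\vartheta r\sqrt d-\vartheta^2n(v_0-C\eta)\big).
\end{equation}
For standard Gaussian $\bxi$ and $0\le u\le C\eta$, the moment generating function of a diagonal quadratic form gives $\log\E\{e^{uV_{s,\nu}}\}\le u^2n(v_1+C\eta)$. Since $bv_1<v_0$ and $\eta$ is small, the $b$-th moment of \eqref{eq:tilt} is at most
\[
\exp(C\vartheta r\sqrt d-c\vartheta^2d)\le e^{Cr^2}.
\]
On $\|\bxi\|\le C\sqrt d$, the exponent in \eqref{eq:tilt} is $Cd$-Lipschitz in $(\vartheta,s,\nu)$. We may thus take ${\sf W}$ to be $1$ plus a constant times the sum of \eqref{eq:tilt} over a grid of mesh $1/d$.

\emph{Conclusion.} Apply Lemma~\ref{lem:KR} and change variables from $\bp$ to $\bxi$. Let $b'\ge2$ be conjugate to $b$. By H\"older's inequality, conditionally on $(\bg,\by,\varrho)$,
\[
\PP(\bp\in\cP,\ \cE)\le e^{Cr^2}\int{\sf W}(\bxi)\,\QQ(\cE\mid\bxi_1=\bxi)^{1/2}\phi_n(\bxi)\,\de\bxi\le e^{C'r^2}\QQ(\cE)^{1/b'} .
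\]
Jensen's inequality removes the conditioning and proves (a).

\medskip
\noindent\textbf{Proof of (c) for $r\ge\sqrt{\log d}$.}
Set $e=r/\sqrt d$, and let
\[
\bar E(s,\nu)=\big(\gamma_0(s)+\nu^2\gamma_1(s)-1,\ \ \nu(\gamma_2(s)-1)\big),
\]
which vanishes at $(s_*,\nu_*)$. For any constant $K$, Bernstein's inequality and a grid show that $\|E-\bar E\|\le C_Ke$ on $[s_*/2,s_1]\times[0,\nu_*+1]$, with $\QQ$-probability at least $1-Ce^{-Kr^2}$. By (a) with $K$ large, this holds with $\PP$-probability at least $1-Ce^{-r^2}$.

Work on this event and that of Lemma~\ref{lem:coarse}. Since $E_1$ increases in $s$ and $E_1(s_*/2,\hnu)<0$, we have $\hs\ge s_*/2$. Thus $\bar E(\hs,\hnu)=O(e)$. As $\partial_s\bar E_1\ge c$, it follows that $|\hs-s_*|\le C(\eta+e)$. The Jacobian of $\bar E$ at $(s_*,\nu_*)$ is
\[
\bm J=\begin{pmatrix}\gamma_0'+\nu_*^2\gamma_1'&2\nu_*\gamma_1\\ \nu_*\gamma_2'&\gamma_2-1\end{pmatrix},
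\qquad s_*\gamma_2'=\gamma_2+\gamma_1-\gamma_0 .
\]
Its determinant is $-2\nu_*^2\gamma_1\gamma_2'<0$ in the supercritical regime, and $\gamma_0'(\gamma_2-1)<0$ in the subcritical regime. In both cases the inverse function theorem gives (c).

In the critical regime, $\nu_*=0$ and $\gamma_2'>0$. The first equation gives $|\hs-s_*|\le C(\hnu^2+e)$. If $\hnu^2$ exceeds a large multiple of $e$, it also gives $\hs\le s_*-c\hnu^2$, so that $1-\gamma_2(\hs)\ge c\hnu^2$. The second equation then yields $\hnu^3\le Ce$. In either case $\hnu+|\hs-s_*|\le Ce^{1/3}$.

\medskip
\noindent\textbf{Proof of (b), and of (c) for smaller $r$.}
Assume that the model is supercritical, and fix a small $\eta$. Now let $\cP$ be the open set of $\bp\in\cO$ with
\[
\|(\hs,\hnu)-(s_*,\nu_*)\|<\eta,\quad \Lambda>d(\theta_*-\eta),\quad \|\bxi\|<2\sqrt n,\quad
\|\partial_{(s,\nu)}E(s_*,\nu_*;\bxi)-\bm J\|<\eta .
\]
Apply Lemma~\ref{lem:lower} and the parts already proved, with $r$ a small multiple of $\sqrt d$. They show that $\bp\in\cP$ overwhelmingly. Overwhelmingly also $\|\bg\|\le2\sqrt n$ and, by the monotonicity used in (a), $\Delta\ge cd$ on $\cP$.

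When $\|\bg\|,\|\bxi\|\le2\sqrt n$, the second derivatives of $E$ in $(s,\nu)$ are bounded near $(s_*,\nu_*)$, and $E$ is $C/\sqrt d$-Lipschitz in $\bxi$. So for $\bp\in\cP$, the Jacobian of $E(\cdot\,;\bxi(\bp))$ is within $C\eta$ of $\bm J$ on the ball of radius $\eta$ about $(s_*,\nu_*)$. On that ball,
\begin{equation}\label{eq:expand}
\|(s,\nu)-(s',\nu')\|\le C\,\|E(s,\nu;\bxi(\bp))-E(s',\nu';\bxi(\bp))\| .
\end{equation}
Let $\bp'\in\cP$ have parameters $(\hs',\hnu',\bxi')$. Since $E(\hs,\hnu;\bxi)=0=E(\hs',\hnu';\bxi')$, \eqref{eq:expand} gives $\|(\hs,\hnu)-(\hs',\hnu')\|\le C\|\bxi-\bxi'\|/\sqrt d$. Then \eqref{eq:fixed} gives
\[
\|\bp-\bp'\|\le C\|\bxi-\bxi'\| .
\]
Thus $\bp\mapsto\bxi$ is injective on $\cP$, and the singular values of $D\bxi$ are at least $1/C$ there. In particular $|1-\kappa_1|\ge1/C$. Lemma~\ref{lem:KR}, a change of variables and Jensen's inequality prove (b).

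Finally, \eqref{eq:expand} bounds $\|(\hs,\hnu)-(s_*,\nu_*)\|$ by $C\|E(s_*,\nu_*;\bxi)\|$. For every $r\ge1$ in our range, this is $O(r/\sqrt d)$ with $\QQ$-probability at least $1-Ce^{-2r^2}$. Part (b) completes the proof of (c). \qed

\subsection{Putting Everything Together: Proof of Theorems \ref{thm:main} and \ref{thm:asym}}

Take $R=t+2$ and start the exploration at the spectral estimator. For $0\le k\le t$, choose $\bom_{k+2}$ and $\bn_{k+2}$ so that
\[
\bP\bff^k\in{\rm span}(\bom_1,\dots,\bom_{k+2}),\qquad \bh^k\in{\rm span}(\bn_1,\dots,\bn_{k+2}).
\]
If a vector already lies in the previous span, pick any admissible direction by a fixed rule. This is a valid exploration: $\bx^0$ and $\bh^{-1}=s_*\bZ\bq$ are determined by $(\bom,\bp,\bg,\by)$, and each later iterate is determined by the products already revealed.

\medskip
\noindent\textbf{A good event.}
For a small $\eps_0\ge d^{-1/2}$, consider two conditions.
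\begin{itemize}
\item[(G1)] We have $\|\bXi\|+\|\bGa\|+\|\bg\|+\|\by\|\le C\sqrt d$, and each of
\[
\|\bTh\|/\sqrt d,\quad|\chi/\sqrt d-1|,\quad\|\bGa^\sT\bx\|/d,\quad|n/d-\delta|,\quad|\hs-s_*|,\quad|\hnu-\nu_*|
\]
is at most $\eps_0$.
\item[(G2)] For all unit $\bv,\bv'\in\R^R$ and all relevant $k$, put $\tilde\bx=\mu_{X,k}\bx+\sigma_{X,k}\bGa\bv$ and $\tilde\bu=\mu_{U,k}\bg+\sigma_{U,k}\bXi\bv$. The averages over $i$ of
\begin{gather*}
x_if_k(\tilde x_i),\quad f_k(\tilde x_i)^2,\quad(\bGa\bv')_if_k(\tilde x_i),\quad\psi(x_i,\tilde x_i),\quad f_k'(\tilde x_i),\\
g_ih_k(\tilde u_i;y_i),\quad h_k(\tilde u_i;y_i)^2,\quad(\bXi\bv')_ih_k(\tilde u_i;y_i),\quad\psi(y_i,\tilde u_i),\quad h_k'(\tilde u_i;y_i)
\end{gather*}
are within $\eps_0$ of their expectations under $\QQ$. The derivatives are omitted if the algorithm uses $\bar\ob_k,\bar\oc_k$.
\end{itemize}
By Gaussian integration by parts, (G2) implies
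\begin{equation}\label{eq:stein}
\tfrac1d\bGa^\sT f_k(\tilde\bx)=\delta\bar\ob_k\sigma_{X,k}\bv+O(\eps_0),\qquad
\tfrac1n\bXi^\sT h_k(\tilde\bu;\by)=\bar\oc_k\sigma_{U,k}\bv+O(\eps_0).
\end{equation}

In the setting of Theorem~\ref{thm:main}, both conditions hold with $\eps_0=C\sqrt R\,\eps$ and probability at least $1-Ce^{-r^2}$. To verify (G2) under $\QQ$, apply Lemma~\ref{lem:unif} conditionally on $(\bg,\by)$, with weights proportional to $1+|x_i|$ or $1+|g_i|+|y_i|$. Each conditional mean is either free of $(\bv,\bv')$, or equals $\<\bv,\bv'\>$ times such a quantity. For the first line of (G2), these quantities are deterministic. For the second, they are averages of i.i.d.\ sub-exponential variables by (B2). So for any constant $K$, (G2) fails with $\QQ$-probability at most $CRe^{-KRr^2}$, if the constant in $\eps_0$ is large. Proposition~\ref{prop:transfer}(a) or (b) transfers this, and the bounds on $\|\bXi\|,\|\bGa\|$, to $\PP$. Part (c) controls $(\hs,\hnu)$. The quantities $\bTh$, $\chi$ and $\bGa^\sT\bx=\sqrt d\,(\Theta_{j0})_j$ involve only auxiliary variables, and are controlled directly.

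\medskip
\noindent\textbf{The induction.}
Assume (G1) and (G2). Say that $\mathcal X_k(e)$, respectively $\mathcal U_k(e)$, holds if some unit $\bv\in\R^R$ satisfies
\begin{align*}
\mathcal X_k(e):&\quad\|\bx^k-\mu_{X,k}\bx-\sigma_{X,k}\bGa\bv\|+\|\bh^{k-1}-\sigma_{X,k}\sqrt{\delta d}\,\bN\bv\|\le e\sqrt d,\\
\mathcal U_k(e):&\quad\|\bu^k-\mu_{U,k}\bg-\sigma_{U,k}\bXi\bv\|+\|\bP\bff^k-\sigma_{U,k}\sqrt{\delta d}\,\bOm\bv\|\le e\sqrt d .
\end{align*}
We have $\bx^0=(\alpha\bx+\beta\sqrt d\,\bom)/\sqrt\delta$, $\bze_1=\sqrt d\,\bom+O(\eps_0\sqrt d)$ and $\bh^{-1}=(s_*/\hs)\beta\varrho\,\bn_1$. So $\mathcal X_0(C\eps_0)$ holds, with $\bv$ the first coordinate vector.

Suppose that $\mathcal X_k(e)$ holds with a vector $\bv$ and $\eps_0\le e\le1$. Then $\bff^k=f_k(\tilde\bx)+O(e\sqrt d)$. Put $\bw=\bOm^\sT\bff^k/\sqrt{\delta d}$. By (G2),
\[
\|\bw\|^2=\frac{\|\bff^k\|^2}{\delta d}-\frac{\<\bx,\bff^k\>^2}{\delta d^2}=\sigma_{U,k}^2+O(e).
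\]
Hence $\bw=\sigma_{U,k}\bv'+O(e)$ for a unit vector $\bv'$. By \eqref{eq:ident} and \eqref{eq:stein},
\begin{align*}
\frac{\bA\bff^k}{\sqrt\delta}=\frac{\<\bx,\bff^k\>}{\sqrt\delta\,d}\bg+\bW\bOm\bw
&=\mu_{U,k}\bg+\bXi\bw+\frac{\bN\bGa^\sT\bP\bff^k}{\sqrt{\delta d}}+O(e\sqrt d)\\
&=\mu_{U,k}\bg+\sigma_{U,k}\bXi\bv'+\bar\ob_k\sigma_{X,k}\sqrt{\delta d}\,\bN\bv+O(e\sqrt d).
\end{align*}
The third term is $\bar\ob_k\bh^{k-1}+O(e\sqrt d)$. By (B3) and (G2), the coefficient used in \eqref{eq:gamp} is $\bar\ob_k+O(e)$. This proves $\mathcal U_k(Ce)$.

Next put $\bw'=\bN^\sT\bh^k/\sqrt{\delta d}$, so that $\bh^k=\sqrt{\delta d}\,\bN\bw'$. As before, $\|\bw'\|^2=\sigma_{X,k+1}^2+O(e)$, so $\bw'$ is within $Ce$ of $\sigma_{X,k+1}$ times a unit vector. By \eqref{eq:ident}, \eqref{eq:stein} and $\mathcal U_k(Ce)$,
\begin{align*}
\frac{\bA^\sT\bh^k}{\sqrt\delta}=\frac{\<\bg,\bh^k\>}{\sqrt\delta\,d}\bx+\bW^\sT\bN\bw'
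&=\sqrt\delta\,\E\{Gh_k(U_k;Y)\}\bx+\bGa\bw'+\frac{\bOm\bXi^\sT\bh^k}{\sqrt{\delta d}}+O(e\sqrt d)\\
&=\sqrt\delta\,\E\{Gh_k(U_k;Y)\}\bx+\bGa\bw'+\bar\oc_k\bP\bff^k+O(e\sqrt d).
\end{align*}
The coefficient used in \eqref{eq:gamp} is $\bar\oc_k+O(e)$, and $\bff^k-\bP\bff^k=\E\{Xf_k(X_k)\}\bx+O(e\sqrt d)$. By \eqref{eq:SE}, this proves $\mathcal X_{k+1}(Ce)$.

The constants do not depend on $k$. So all these statements, up to $\mathcal X_{t+1}$, hold with $e=C^{t+1}\eps$, provided this is at most one. The PL(2) property, Cauchy--Schwarz and (G2) give ${\rm Err}_t(\psi)\le Ce$. Enlarging $C$ proves Theorem~\ref{thm:main}. The condition $C^{t+1}\eps\le1$ also ensures the restrictions on $r$, $R$ and $\eps_0$ used above. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:asym}.}
Fix $\eps_0>0$, and center (G2) at the limiting expectations. On $\{\|\bg\|+\|\by\|\le C\sqrt d\}$, Lemma~\ref{lem:unif} shows that deviations of size $\eps_0/2$ from the conditional means have exponentially small $\QQ$-probability. Apply Proposition~\ref{prop:transfer}(a),(c) with $r$ a sufficiently small multiple of $\sqrt d$, which is allowed because $n/d\to\delta$. The corresponding $\PP$-probabilities are exponentially small as well. The conditional means converge by the strong law and the assumption on $\bx$. By Borel--Cantelli, (G1) and (G2) without the derivatives hold almost surely for all large $d$.

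For the derivatives, add to (G2) the bounded functions
\[
h^+_M(u;y)=\sup_{u'}\{h_k'(u';y)-M|u-u'|\},\qquad h^-_M(u;y)=\inf_{u'}\{h_k'(u';y)+M|u-u'|\}.
\]
They are $M$-Lipschitz in $u$ and enclose $h_k'$. As $M\to\infty$ they converge to $h_k'$ at its continuity points, which have full probability because $\sigma_{U,k}>0$. So $\mathcal U_k(e)$ implies $|\oc_k-\bar\oc_k|\le CMe+o_M(1)$. The same argument applies to $\ob_k$. If $\sigma_{X,t+1}=0$, use $\|\bw'\|=O(\sqrt e)$ in the last step. Each step of the induction can therefore be given an arbitrarily small error, by taking $M$ large and then the incoming error small. There are finitely many steps and $\eps_0$ is arbitrary, so ${\rm Err}_t(\psi)\to0$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:det}
Let $\bK$ be a symmetric $N\times N$ matrix with eigenvalues $\kappa_1,\dots,\kappa_N$, where $\kappa_i\ne1$ for $i\ge2$. Let $\bH\in\R^{N\times m}$ be standard Gaussian and $T\in\R$. Set
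\[
{\sf M}(\vartheta)=e^{-\vartheta T}\prod_{i\ge2}\Big(1+\frac{2\vartheta\kappa_i}{(1-\kappa_i)^2}\Big)^{1/2},\qquad0\le\vartheta\le2 .
\]
Then, for a universal $C$ and ${\sf B}_0=m^2\max{\sf M}$,
\[
\E\{\det(T\bI_m-\bH^\sT\bK\bH)^2\}^{1/2}\le C\,{\sf B}_0\,(m/e)^me^T(1+|\kappa_1|)\prod_{i\ge2}|1-\kappa_i| .
\]
If ${\sf M}(\vartheta)\le e^{-c'm\vartheta}$ on $[0,2]$, then ${\sf B}_0$ can be taken to depend only on $c'>0$.
\end{lemma}

\begin{proof}
We may take $\bK$ diagonal. For a set $S$ of at most $m$ rows, let $\mathfrak g_S=\det(\bH_S\bH_S^\sT)$ and $\kappa_S=\prod_{i\in S}\kappa_i$. By Cauchy--Binet, the determinant equals $\sum_S(-1)^{|S|}\kappa_ST^{m-|S|}\mathfrak g_S$.

By Gram--Schmidt, $\mathfrak g_S$ is a product of independent chi-square variables with $m,m-1,\dots$ degrees of freedom, so $\E\mathfrak g_S=m!/(m-|S|)!$. For two sets with $k=|S\cap S'|$, orthogonalize the common rows first. This gives
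\[
\frac{\E\{\mathfrak g_S\mathfrak g_{S'}\}}{\E\mathfrak g_S\,\E\mathfrak g_{S'}}
=\prod_{l=0}^{k-1}\frac{m-l+2}{m-l}
=(m+1)(m+2)\int_0^1u^{m-k}(1-u)\,\de u
=\sum_{J\subseteq S\cap S'}\frac{|J|+1}{\binom m{|J|}} .
\]
The last step expands $u^{-k}=(1+\frac{1-u}u)^k$ and evaluates beta integrals. Summing first over $S,S'\supseteq J$, we find that the second moment equals
\begin{equation}\label{eq:second}
(m!)^2\sum_{j=0}^m\frac{j+1}{\binom mj}\sum_{|J|=j}A_J^2,\qquad
A_J=\kappa_J\,[z^{m-j}]\;e^{Tz}\prod_{i\notin J}(1-\kappa_iz),
\end{equation}
where $[z^l]$ extracts a Taylor coefficient.

Fix $j$ and put $w=j/m$. Apply Cauchy's formula on the circle $z=\sqrt{1-w}\,e^{{\rm i}\varphi}$, with the convention $0^0=1$ when $j\in\{0,m\}$. This radius is chosen so that
\[
w^j\sum_{|J|=j}\kappa_J^2\prod_{i\notin J}|1-\kappa_iz|^2
\le\prod_i\big(|1-\kappa_iz|^2+w\kappa_i^2\big)=\prod_i\big((1-\kappa_i)^2+2\vartheta\kappa_i\big),
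\]
where $\vartheta=1-\operatorname{Re}z$. The factor with $i=1$ is at most $(1+|\kappa_1|)^2$. Let $I_j$ be the average over $\varphi$ of ${\sf M}(1-\sqrt{1-w}\cos\varphi)$, and let $\Pi=e^T(1+|\kappa_1|)\prod_{i\ge2}|1-\kappa_i|$. Minkowski's inequality gives
\[
\sum_{|J|=j}A_J^2\le w^{-j}(1-w)^{-(m-j)}\,\Pi^2I_j^2 .
\]
By Stirling's formula, $\binom mjw^j(1-w)^{m-j}\ge c/\sqrt{j+1}$ and $(m!)^2\le Cm(m/e)^{2m}$. Hence \eqref{eq:second} is at most
\[
C(m/e)^{2m}\,\Pi^2\;m\sum_{j=0}^m(j+1)^{3/2}I_j^2 .
\]
The first claim follows from $I_j\le\max{\sf M}$. For the second, $1-\sqrt{1-w}\cos\varphi\ge(w+1-\cos\varphi)/4$ gives $I_j\le C(c')\,m^{-1/2}e^{-c'j/4}$.
\end{proof}

The next lemma is a form of Gordon's escape inequality.

\begin{lemma}\label{lem:gordon}
Let $\cS\subseteq\R^n$ be closed. Let $\bxi'\sim{\sf N}(0,\bI_n)$, and let $\chi$ be an independent chi variable with $d-1$ degrees of freedom. Then
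\[
\PP(\bW\bom\in\cS\text{ for some unit }\bom\perp\bx)\le2\,\PP({\rm dist}(\bxi',\cS)\le\chi).
\]
\end{lemma}

\begin{proof}
Gordon's theorem \cite{Gordon} concerns centered Gaussian arrays $X_{ij},X'_{ij}$ with equal covariances within each row $i$ and $\E X_{ij}X_{kl}\ge\E X'_{ij}X'_{kl}$ for $i\ne k$. For any constants $t_{ij}$, it gives
\[
\PP\big(\min_i\max_j(X_{ij}-t_{ij})<0\big)\le\PP\big(\min_i\max_j(X'_{ij}-t_{ij})<0\big).
\]
Take $i=(\bom,\bp)$ with $\bp\in\cS$, take $j=\bv$ a unit vector, and set $t_{ij}=\<\bv,\bp\>$. Let $X=\<\bv,\bW\bom\>+G_0$ and $X'=\<\bv,\bxi'\>+\<\bze,\bom\>$, with $G_0$ and $\bze$ independent standard Gaussians in $\R$ and $\bx^\perp$. The covariances differ by $(1-\<\bv,\bv'\>)(1-\<\bom,\bom'\>)$, so the theorem applies. Passing to the limit through finite subsets gives
\[
\PP\big(\min_{\bom}{\rm dist}(\bW\bom,\cS)+G_0<0\big)\le\PP\big({\rm dist}(\bxi',\cS)\le\|\bze\|\big).
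\]
Since $G_0<0$ with probability $1/2$, independently of $\bW$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $\bw_1,\dots,\bw_n$ be i.i.d.\ ${\sf N}(0,\bI_R)$. Let $\varphi_i:\R^2\to\R$ satisfy $|\varphi_i(\bv)-\varphi_i(\bv')|\le(l_i+\|\bv\|+\|\bv'\|)\|\bv-\bv'\|$, with weights $l_i\ge0$ such that $\sum_il_i^2\le n$. For $\sqrt R\le r\le\sqrt n$, with probability at least $1-Ce^{-r^2}$,
\[
\sup_{\bm V\in\R^{2\times R},\ \|\bm V\|_F\le2}\Big|\sum_{i=1}^n\big(\varphi_i(\bm V\bw_i)-\E\varphi_i(\bm V\bw_i)\big)\Big|\le Cr\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $h=\|\bm V-\bm V'\|_F$. Split $\varphi_i(\bm V\bw_i)-\varphi_i(\bm V'\bw_i)$ in proportion to $l_i$ and $\|\bm V\bw_i\|+\|\bm V'\bw_i\|$. The first part has sub-Gaussian norm at most $Cl_ih$, and the second has sub-exponential norm at most $Ch$. By the Hoeffding and Bernstein inequalities, the increment of the centered sum exceeds $Ch(\sqrt{nu}+u)$ with probability at most $4e^{-u}$.

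The centered sum vanishes at $\bm V=0$. Chain from there through nets of mesh $2^{-j}$, which have at most $e^{CR(j+1)}$ points. At level $j$, take $u=C'(j+1)r^2$ with $C'$ large. The failure probabilities sum to at most $Ce^{-r^2}$, and the increments sum to at most $C(r\sqrt n+r^2)\le Cr\sqrt n$.
\end{proof}

\end{document}
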